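\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathcal{E}}

\begin{document}
\title{Optimal error rates of generative adversarial networks\\ with a general measuring function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasan and Sang (2023) stated the almost sure rate $\sqrt{\log n/n}$ for the error in the optimal value of a generative adversarial network (GAN) with Lipschitz activations and a monotone measuring function $\phi$, and they asked for a lower bound. We find the best possible rate for each monotone $\phi$ on $[0,1]$. It is $(\Lambda_n+\sqrt{\log\log n})/\sqrt n$, where $\Lambda_n$ measures how well $\phi$ is approximated in mean square by Lipschitz functions. The term $\Lambda_n/\sqrt n$ is a lower bound for every estimator, already for a discriminator with two weights. The modulus of continuity of $\phi$ does not determine the answer: two measuring functions with moduli of the same order have rates $\sqrt{\log n/n}$ and $\log n/\sqrt n$. Hence the earlier rate is optimal for some continuous $\phi$ and fails for others. For symmetric $\phi$, the lower bound holds in both sample sizes and for every method of training the generator.
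\end{abstract}

\textbf{Keywords:} chaining, GAN, Lipschitz activation, measuring function, minimax lower bound.

\section{Introduction}

A generative adversarial network (Goodfellow et al.\ 2014) learns a distribution through a game between a generator and a discriminator. The game is played on finite samples, so one needs to know how far its value is from the value of the population game.

Let $\{f_w:w\in\mathcal W\}$ be the discriminators and $\{g_\theta:\theta\in\Theta\}$ the generators. Let $Z\sim\mu$ be the input noise and $X\sim\nu$ the target. For an increasing measuring function $\phi$, the objective of Arora et al.\ (2017), in the form used by Hasan and Sang (2023), is
\[
d(\theta;\mu,\nu)=\sup_{w\in\mathcal W}\big|\E\phi(1-f_w(g_\theta(Z)))+\E\phi(f_w(X))\big|-2\phi(1/2).
\]
Given the empirical distributions $\hat\mu_m$ and $\hat\nu_n$ of two independent i.i.d.\ samples, put
\[
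V(\mu,\nu)=\inf_{\theta\in\Theta}d(\theta;\mu,\nu),\qquad \err_{m,n}=V(\hat\mu_m,\hat\nu_n)-V(\mu,\nu).
\]
Theorem 2.1 of Hasan and Sang (2023) states that
\begin{equation}\label{HS}
|\err_{m,n}|=O_{a.s.}\big(\sqrt{\log m/m}\big)+O_{a.s.}\big(\sqrt{\log n/n}\big)
\end{equation}
for bounded inputs, bounded weights, Lipschitz activations and any monotone $\phi$. The absence of a regularity condition on $\phi$ distinguishes this statement from earlier ones. Its proof bounds a VC dimension, and at that step the activations are taken to be piecewise linear. The authors leave the lower bound as an open problem.

Existing results cover two regular situations. In the first, the loss is Lipschitz in the weights. Arora et al.\ (2017) assumed a Lipschitz $\phi$, while Zhang et al.\ (2018) and Ji, Zhou and Liang (2021) took $\phi(x)=x$. For that choice, Ji and Liang (2018) proved the minimax lower bound $m^{-1/2}+n^{-1/2}$ for estimating the neural network distance. In the second situation the class has finite VC dimension. The almost sure upper bound $\sqrt{\log\log n/n}$ for empirical optimal values is known in both; see Banholzer, Fliege and Werner (2022) and Nguyen, Westerhout and Guo (2026). Neither covers \eqref{HS} as stated, since a small network with a Lipschitz activation can have infinite VC dimension (Sontag 1992).

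The closest results in probability concern the central limit theorem for processes with a given modulus of continuity (Dudley 1974; Jain and Marcus 1975; Hahn 1977). Counterexamples in that setting may use any process with the prescribed modulus. Our process must be a prescribed function $\phi$ of a neural network, and then the modulus no longer determines the rate.

We make three contributions. First, we determine for each $\phi$ exactly which rates can replace the one in \eqref{HS}. This identifies the measuring functions for which \eqref{HS} is true and gives continuous ones for which it is false. Second, we show that no other estimator of $V$ has a better worst-case rate when $m\ge n$. Third, for symmetric $\phi$ we prove matching bounds in both $m$ and $n$, for the optimal value and for the error of the trained generator.

The upper bound combines generic chaining (Talagrand 2005) with a duality argument. Sums of the type that defines $\Lambda_n$ are familiar from random Fourier series (Marcus and Pisier 1981), and the last step of the lower bound is the usual second moment method (Ingster and Suslina 2003). The main new step turns the dual measure into a Lipschitz activation function.

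Section \ref{main} states the results and Section \ref{proof} proves them. Section \ref{other} treats other errors from the literature, and Section \ref{conc} lists the remaining questions.

\section{Main results}\label{main}

The networks have the form
\[
f_w(x)=W_d\sigma_{d-1}(\cdots\sigma_1(W_1x)),\qquad g_\theta(z)=\Theta_s\tau_{s-1}(\cdots\tau_1(\Theta_1z)).
\]
Each matrix ranges over a closed Frobenius ball centered at zero. The activations $\sigma_i,\tau_j$ are Lipschitz and act coordinatewise. A \emph{GAN model} consists of these two classes and compactly supported distributions $\mu,\nu$. We assume that
\begin{equation}\label{norm}
\phi\text{ is nondecreasing},\qquad \phi=0\text{ on }(-\infty,0],\qquad \phi=1\text{ on }[1,\infty).
\end{equation}
Thus the discriminator output is clipped to $[0,1]$, and the absolute value in the objective has no effect. Every nonconstant nondecreasing real function on $[0,1]$ takes this form after an affine change of its values.

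Let $\Lip_j$ be the set of functions $h:\R\to[0,1]$ with Lipschitz constant at most $2^{2^j}$. For a probability measure $Q$ on $[0,1]$, define
\[
a_j(Q)=\inf_{h\in\Lip_j}\|\phi-h\|_{L_2(Q)},\qquad
\Lambda_n(Q)=1+\sum_{0\le j\le\log_2n}2^{j/2}a_j(Q),\qquad
\Lambda_n=\sup_Q\Lambda_n(Q).
\]
The sequence $\Lambda_n$ depends on $\phi$ alone.

\begin{theorem}\label{T1}
Let $\phi$ satisfy \eqref{norm}, and let $(\gamma_n)$ be positive and nondecreasing. The bound
\[
|\err_{m,n}|=O_{a.s.}(\gamma_m/\sqrt m)+O_{a.s.}(\gamma_n/\sqrt n)
\]
holds in every GAN model if and only if $\Lambda_n+\sqrt{\log\log n}=O(\gamma_n)$. In particular, \eqref{HS} holds in every GAN model if and only if $\Lambda_n=O(\sqrt{\log n})$.
\end{theorem}

The lower bounds need only the following networks on $\R$:
\begin{equation}\label{net}
f_w(x)=w_2\sigma(w_1x),\quad |w_1|\le2,\ |w_2|\le1,\qquad g_\theta(z)=\theta z,\quad|\theta|\le2.
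\end{equation}

\begin{theorem}\label{T2}
Let $\phi$ satisfy \eqref{norm}.

(a) In every GAN model, $\E|\err_{m,n}|\le C(\Lambda_m/\sqrt m+\Lambda_n/\sqrt n)$. The constant depends only on the dimensions, the bounds on weights and inputs, and the Lipschitz constants and values at zero of the activations.

(b) There are absolute constants $c,L>0$ with the following property. For every $Q$ there is an $L$-Lipschitz $\sigma:\R\to[0,1]$ with $\sigma(0)=0$ such that, for the networks \eqref{net} and all $m,n$,
\[
\inf_{\hat V}\sup_{\mu,\nu}\Pr\big\{|\hat V-V(\mu,\nu)|\ge\ell_n\big\}\ge\frac25,\qquad\text{where }\ \ell_n=\frac{c\,\Lambda_n(Q)^2}{\Lambda_n\sqrt n}.
\]
The infimum is over all estimators and the supremum is over distributions on $[0,2]$. Moreover, for one fixed pair $(\mu,\nu)$ we have $\Pr\{\err_{m,n}\ge\ell_n\}\ge4/5$ whenever $\ell_n\ge n^{-1/2}$.
\end{theorem}

If $Q$ nearly attains $\Lambda_n$, then $\ell_n\asymp\Lambda_n/\sqrt n$. This matches (a) for $m\ge n$, by \eqref{reg} below. The activation may then depend on $n$, but its Lipschitz constant does not. The models that prove necessity in Theorem \ref{T1} do not depend on $n$.

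Write $\omega(\delta)=\sup_t\{\phi(t+\delta)-\phi(t)\}$ and $\omega_j=\omega(2^{-2^j})$.

\begin{corollary}\label{C1}
(i) If $\omega(\delta)=O((\log1/\delta)^{-\alpha})$ with $\alpha>1/2$, then $\Lambda_n=O(1)$, and the optimal almost sure rate is $\sqrt{\log\log n/n}$.

(ii) If $\omega(\delta)\asymp(\log1/\delta)^{-\alpha}$ with $0\le\alpha<1/2$, then the optimal rate is $n^{-\alpha}$.

(iii) If $\omega(\delta)\asymp(\log1/\delta)^{-1/2}$, then the optimal rate lies between $\sqrt{\log n/n}$ and $\log n/\sqrt n$, and both extremes occur. For one such $\phi$, a single GAN model has $\Pr\{\err_{m,n}\ge c\log n/\sqrt n\}\ge4/5$ for all $m$ and all large $n$.
\end{corollary}

Case (i) includes the normalized versions of $x$ and $\log(\delta+(1-\delta)x)$, and its upper bound is classical. Case (iii) shows that the piecewise linear assumption in the proof of \eqref{HS} cannot be dropped, even for continuous $\phi$.

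\section{Proof}\label{proof}

Constants $c,C$ are absolute unless stated otherwise, and may change from line to line. In upper bounds, expectations are outer expectations where necessary. We begin with elementary properties of $\Lambda_n$.

\begin{lemma}\label{L0}
If $Q\ge pQ'$, then $a_j(Q)\ge\sqrt p\,a_j(Q')$ and $\Lambda_n(Q)\ge\sqrt p\,\Lambda_n(Q')$. Furthermore,
\begin{gather}
\Lambda_n\le\Lambda_m\le C\sqrt{m/n}\,\Lambda_n\qquad(m\ge n),\label{reg}\\
\tfrac12\big(\omega_{j+1}-2^{-2^j}\big)\le\sup_Qa_j(Q)\le\omega_j.\label{mod}
\end{gather}
In particular, $\omega_{j+1}\le2\Lambda_n2^{-j/2}$ for $j\le\log_2n$.
\end{lemma}

\begin{proof}
The first claim follows from the definition, and \eqref{reg} holds because $a_j(Q)$ is nonincreasing in $j$. For the upper bound in \eqref{mod}, let $h$ be the moving average of $\phi$ over windows of length $2^{-2^j}$. For the lower bound, let $Q$ be uniform on two points $t<t'$ with $t'-t\le2^{-2^{j+1}}$. Then $2\|\phi-h\|_{L_2(Q)}\ge\phi(t')-\phi(t)-2^{-2^j}$ for all $h\in\Lip_j$.
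\end{proof}

\subsection{Duality and the upper bound}

The law of $f_w(X)$ varies with $w$, so chaining requires approximations of $\phi$ that work for all laws at once.

\begin{lemma}\label{L1}
For $J\le\log_2n$ there are $h_j\in\Lip_j$, $0\le j\le J$, such that
\[
\sum_{j=0}^J2^{j/2}\|\phi-h_j\|_{L_2(Q)}\le\Lambda_n
\]
for every probability measure $Q$ on $\R$. In particular, $|\phi-h_j|\le2^{-j/2}\Lambda_n$ everywhere.
\end{lemma}

\begin{proof}
We use the minimax theorem of Fan (1953). If a real function $G(x,y)$ is continuous and convex in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yG=\sup_y\min_xG$.

Restrict each $h_j$ to be constant on $(-\infty,0]$ and on $[1,\infty)$. Then it suffices to consider $Q$ on $[0,1]$, and the tuples $(h_j)$ form a compact convex set in the uniform norm. The sum is continuous and convex in $(h_j)$. It is concave in $Q$, being a sum of square roots of linear functionals. For fixed $Q$, its minimum is at most $\Lambda_n$. This proves the first claim, and point masses give the second.
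\end{proof}

\begin{lemma}\label{L2}
Let $\mathcal T$ be a class of real functions, jointly continuous in the input and in a parameter from a compact Euclidean set. Suppose that for some $H\ge1$ and all $j\ge0$ it has a $2^{-2^{j+1}}$-net in the uniform norm with at most $\exp(H2^j)$ elements. For i.i.d.\ $X_i$, put
\[
Y_n=\sup_{t\in\mathcal T}\Big|\sum_{i=1}^n\big(\phi(t(X_i))-\E\phi(t(X_i))\big)\Big|.
\]
Then $\E Y_n\le C\sqrt{Hn}\,\Lambda_n$ and $Y_n=O_{a.s.}\big(\sqrt n(\Lambda_n+\sqrt{\log\log n})\big)$.
\end{lemma}

\begin{proof}
Since $Y_n\le n$, we may assume $n\ge H$. Take $J=\lfloor\log_2(n/H)\rfloor$ and the functions $h_j$ of Lemma \ref{L1}. Let $t_j$ be a nearest element to $t$ in the $j$th net. Then
\[
|\phi\circ t-h_j\circ t_j|\le|\phi-h_j|\circ t+2^{-2^j}.
\]
Put $D_{t,0}=h_0\circ t_0$ and $D_{t,j}=h_j\circ t_j-h_{j-1}\circ t_{j-1}$. Lemma \ref{L1}, with $Q$ the law of $t(X_1)$, gives for every $t$
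\[
\sum_{j\le J}2^{j/2}\|D_{t,j}\|_2\le C\Lambda_n,\qquad
\|D_{t,j}\|_\infty\le C2^{-j/2}\Lambda_n,\qquad
\|\phi\circ t-h_J\circ t_J\|_\infty\le C\sqrt{H/n}\,\Lambda_n.
\]
For each $j$ there are at most $\exp(2H2^j)$ distinct functions $D_{t,j}$. Let $x\ge3$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-x}$,
\[
\Big|\sum_{i=1}^n\big(D_{t,j}(X_i)-\E D_{t,j}(X_i)\big)\Big|\le\sqrt{2nxH2^j}\,\|D_{t,j}\|_2+2xH2^j\|D_{t,j}\|_\infty
\]
for all $t$ and $j\le J$. Summing over $j$ and using $H2^J\le n$ gives $Y_n\le Cx\sqrt{Hn}\,\Lambda_n$ on this event. Integration in $x$ proves the first claim.

Changing one observation changes $Y_n$ by at most $1$. Hence $\E e^{\lambda(Y_n-\E Y_n)}\le e^{\lambda^2n/8}$ (McDiarmid 1989). Since $(Y_n)$ is a submartingale, Doob's inequality gives
\[
\Pr\Big\{\max_{n\le2^k}Y_n>\E Y_{2^k}+\sqrt{2^k\log k}\Big\}\le k^{-2}.
\]
The Borel--Cantelli lemma and \eqref{reg} give the second claim.
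\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(a) and of sufficiency in Theorem \ref{T1}]
By induction on the layers, on inputs of norm at most $\beta$ both $f_w$ and $1-f_w\circ g_\theta$ are $C(1+\beta)$-Lipschitz in the weights. Here $C$ depends on the network constants listed in the theorem. Both classes therefore satisfy Lemma \ref{L2} with $H\le C\log(2+\beta)$. Let $Y_n$ and $Y_m'$ be their suprema. As in Lemma 3.1 of Hasan and Sang (2023), the triangle inequality gives
\begin{equation}\label{red}
|\err_{m,n}|\le\sup_\theta\big|d(\theta;\hat\mu_m,\hat\nu_n)-d(\theta;\mu,\nu)\big|\le Y_m'/m+Y_n/n.
\end{equation}
Both assertions follow.
\end{proof}

\subsection{Construction of the activation function}

We build a periodic Lipschitz function $\psi$ such that $\phi\circ\psi$ retains the approximation errors $a_j(Q)$ and spreads each of them over many frequencies. The spreading is done by a zigzag map.

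For odd $N\ge3$, let $\zeta$ be the piecewise linear function with nodes $\zeta(k/N)=k^2$, $0\le k\le N$. Put
\[
S_N(v)=\operatorname{dist}(\zeta(v),2\mathbb Z),\qquad0\le v\le1.
\]
This map is $2N^2$-Lipschitz and fixes $0$ and $1$. It consists of $N^2$ affine pieces, each onto $[0,1]$, so it preserves Lebesgue measure.

\begin{lemma}\label{L3}
If $h:[0,1]\to[-1,1]$ is monotone and has integral zero, then
\[
\Big|\int_0^1h(S_N(v))e^{i\xi v}dv\Big|\le CN^{-1/3}\qquad\text{for all }\xi\in\R.
\]
\end{lemma}

\begin{proof}
Expand $h(t)=\sum_{r\ge1}c_r\cos(\pi rt)$ in $L_2$. Bounded variation gives $|c_r|\le C/r$. The sum over $r>N$ has $L_2$ norm at most $CN^{-1/2}$, and composition with $S_N$ preserves this norm.

For $v=(k-1+y)/N$ with $0\le y\le1$, we have $\cos(\pi rS_N(v))=\pm\cos(\pi r(2k-1)y)$, with a sign independent of $y$. For fixed $r$, these $N$ functions of $y$ are orthogonal. The Cauchy--Schwarz and Bessel inequalities give
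\[
\Big|\int_0^1\cos(\pi rS_N(v))e^{i\xi v}dv\Big|\le\frac1N\sum_{k=1}^N\Big|\int_0^1\cos(\pi r(2k-1)y)e^{i\xi y/N}dy\Big|\le N^{-1/2}.
\]
The terms with $r\le N$ thus contribute at most $CN^{-1/2}\log N$.
\end{proof}

For $1$-periodic functions, integrals and norms are taken over one period, and a hat denotes Fourier coefficients.

\begin{lemma}\label{L4}
Let $N\ge3$ be odd and let $Q$ be a probability measure on $[0,1]$. There is a $1$-periodic, $32N^2$-Lipschitz function $\psi:\R\to[0,1]$ with $\psi(u+\frac12)=1-\psi(u)$, and there are $1$-periodic functions $r_0,r_1,\dots$, such that $F=\phi\circ\psi$ and $b_l=\|r_l\|_2$ satisfy:

(i) $\int r_l=0$ and $\int r_lF=b_l^2$;

(ii) $|r_0|\le1$, and $|r_l|\le\omega_{l+1}$ for $l\ge1$;

(iii) $\sup_k|\hat r_l(k)|\le CN^{-2^l/3}$;

(iv) $b_0\ge1/6$, and $\sum_{l\le\log_2n}2^{l/2}b_l\ge c_N\Lambda_n(Q)$ for all $n$.

\noindent Here $C$ is absolute and $c_N>0$ depends only on $N$.
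\end{lemma}

\begin{proof}
Put $N_l=N^{2^l}$ and $\delta_l=N_l^{-7}$.

\emph{Step 1: cells.} For $l\ge1$, let $p_l(y)$ be the $Q$-measure of the points within $8^{-l}\delta_l$ of the grid $y+\delta_l\mathbb Z$. Then $\int_0^1\sum_{l\ge1}4^lp_l(y)\,dy=2$. Fix $y\in[0,1]$ with $p_l(y)\le2\cdot4^{-l}$ for all $l\ge1$.

The only cell of level $0$ is $A_0=[y-2,y+2)$. The cells of level $l\ge1$ are the intervals $y+\delta_l[k,k+1)$ contained in $A_0$. These partitions are nested. Call a cell of level $l$ \emph{heavy} if the oscillation of $\phi$ on it exceeds $1/N_l$. Then $A_0$ is heavy. By monotonicity, at most $N_l$ cells of level $l$ are heavy.

Define a probability measure $\tilde Q$ as follows. Start with $Q/4$. On each heavy cell of level $l\ge1$, add mass $2^{-l}/(4N_l)$ uniformly. Spread the remaining mass, which is at least $1/2$, uniformly on $A_0$. Then $\tilde Q$ dominates $1/8$ times Lebesgue measure on $A_0$, and $N_l^5/4$ times Lebesgue measure on each heavy cell of level $l\ge1$.

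Let $q:[0,1]\to\overline{A_0}$ be the quantile function of $\tilde Q$. It is $8$-Lipschitz and onto. For each cell $A$, the set $I_A=q^{-1}(A)$ is an interval of length $\tilde Q(A)>0$. If $A$ is heavy of level $l\ge1$, then $q$ is $4N_l^{-5}$-Lipschitz on $\overline{I_A}$.

\emph{Step 2: a Lipschitz function with law $\tilde Q$.} Let $T_l:[0,1]\to[0,1]$ act as the rescaled copy of $S_{N_l}$ on $\overline{I_A}$ for each heavy cell $A$ of level $l$, and as the identity elsewhere. This map is continuous and piecewise affine, fixes $0$ and $1$, and preserves Lebesgue measure. Apart from finitely many points, it maps $I_A$ into itself for every cell $A$ of level at most $l$.

Put $\Xi_l=T_l\circ\cdots\circ T_0$ and $\Xi_{-1}=\mathrm{id}$. For $l\ge1$ we have $|q\circ\Xi_l-q\circ\Xi_{l-1}|\le\delta_l$. Hence $q\circ\Xi_l$ converges uniformly to a function $\Psi$. Each $q\circ\Xi_l$ has law $\tilde Q$ under Lebesgue measure, and so does $\Psi$.

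Fix $l$. Split $[0,1]$ into finitely many intervals such that, in the interior of each and for every $i\le l$, the map $\Xi_i$ is affine and $\Xi_{i-1}$ stays in one interval $I_A$ of level $i$. On one such piece, let $k\le l$ be the last level at which this cell $A$ is heavy. There $\Xi_l=\Xi_k$ takes values in $\overline{I_A}$, and its slope has absolute value at most $\prod_{i\le k}2N_i^2\le N_k^5$. So on this piece $q\circ\Xi_l$ is $4$-Lipschitz if $k\ge1$, and $16N^2$-Lipschitz if $k=0$. By continuity and passage to the limit, $\Psi$ is $16N^2$-Lipschitz.

We also need the following fact for $l\ge1$:
\begin{equation}\label{same}
\Psi(v)\text{ and }q(\Xi_{l-1}(v))\text{ lie in the same cell of level }l\text{ for almost every }v.
\end{equation}
Indeed, for almost every $v$, all the points $q(\Xi_k(v))$ with $k\ge l-1$ lie in one cell of level $l$. Cells are closed on the left, so $\lfloor(\Psi-y)/\delta_l\rfloor\ge\lfloor(q\circ\Xi_{l-1}-y)/\delta_l\rfloor$ almost everywhere. The two sides have the same law, and therefore they agree almost everywhere.

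\emph{Step 3: the functions $\psi$ and $r_l$.} Let $\phi_l(t)$ be the $\tilde Q$-average of $\phi$ on the cell of level $l$ containing $t$. For $0\le u<1/2$, set
\begin{align*}
\psi(u)&=\min\{1,\max\{0,\Psi(2u)\}\},&\psi(u+\tfrac12)&=1-\psi(u),\\
r_l(u)&=(\phi-\phi_l)(\Psi(2u)),&r_l(u+\tfrac12)&=0,
\end{align*}
and extend periodically. On the null set where $\Psi(2u)=y+2$, set $r_l(u)=0$. Since $\Psi(0)<0$ and $\Psi(1)>1$, the pieces of $\psi$ join continuously, so $\psi$ is $32N^2$-Lipschitz.

By \eqref{norm}, $F(u)=\phi(\Psi(2u))$ on $[0,1/2)$. As $\Psi$ has law $\tilde Q$, we obtain (i) and $2b_l^2=\|\phi-\phi_l\|^2_{L_2(\tilde Q)}$. Property (ii) follows from $\delta_l\le2^{-2^{l+1}}$.

\emph{Step 4: proof of (iii).} By martingale convergence, $\phi-\phi_l=\sum_{k\ge l}(\phi_{k+1}-\phi_k)$ in $L_2(\tilde Q)$. By \eqref{same}, almost everywhere
\[
G_k:=(\phi_{k+1}-\phi_k)\circ\Psi=(\phi_{k+1}-\phi_k)\circ q\circ T_k\circ\Xi_{k-1}.
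\]
Let $A$ be a cell of level $k$. Up to finitely many points, $\Xi_{k-1}^{-1}(I_A)$ is a finite disjoint union of intervals, each mapped affinely onto $I_A$. To see this, consider any subinterval of an interval $I_{A'}$ of level $i$. Its preimage under $T_i$ consists of subintervals of $I_{A'}$ mapped affinely onto it. Apply this for $i=k-1,\dots,0$.

Let $I$ be one of these intervals. If $A$ is not heavy, then $|G_k|\le1/N_k$ on $I$. If $A$ is heavy, an affine change of variable turns $G_k|_I$ into $h\circ S_{N_k}$, where $h$ is the rescaling of $(\phi_{k+1}-\phi_k)\circ q$ on $I_A$. This $h$ is nondecreasing, is bounded by $1$, and has integral zero, so Lemma \ref{L3} applies. In both cases
\[
\Big|\int_IG_k(v)e^{i\xi v}dv\Big|\le C|I|N_k^{-1/3}\qquad\text{for all }\xi\in\R.
\]
Summing over $I$, $A$ and $k\ge l$ proves (iii).

\emph{Step 5: proof of (iv).} The sets $\{\phi=0\}$ and $\{\phi=1\}$ each have $\tilde Q$-measure at least $1/8$. Hence $2b_0^2\ge1/16$, and $b_0\ge1/6$.

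For $l\ge1$, replace the step function $\phi_l$ by its linear interpolation within $8^{-l}\delta_l$ of each grid point, and extend it by constants outside $A_0$. The result has Lipschitz constant at most $8^l/\delta_l\le N_l^9$. It therefore belongs to $\Lip_{l+k_0}$, where $k_0$ is the least integer with $2^{k_0}\ge9\log_2N$. Since $Q\le4\tilde Q$,
\[
a_{l+k_0}(Q)\le\|\phi-\phi_l\|_{L_2(Q)}+\sqrt{p_l(y)}\le3b_l+2^{1-l}.
\]
Together with $a_j(Q)\le1$, this gives $\Lambda_n(Q)\le C_N\big(1+\sum_{l\le\log_2n}2^{l/2}b_l\big)$. The constant term is absorbed because $b_0\ge1/6$.
\end{proof}

\subsection{Second moment and the lower bound}

Next we perturb the uniform density so that the mean of $F$ changes, while a random translate of the perturbation cannot be detected from $n$ observations.

\begin{lemma}\label{L5}
Take $N$ in Lemma \ref{L4} to be a sufficiently large absolute constant. For each $n$ there is a $1$-periodic $\eta$ with $\int\eta=0$ and $|\eta|\le1/2$ such that
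\[
R(x)=\int\eta(u)\eta(u+x)\,du,\qquad K(x)=\int\eta(u)F(u+x)\,du,\qquad\Delta=K(0)
\]
satisfy
\[
\Delta\ge\frac{c\,\Lambda_n(Q)^2}{\Lambda_n\sqrt n},\qquad
\int|e^{nR}-1|\le\frac1{100},\qquad
\big|\{x\in[0,1):K(x)>\Delta/2\}\big|\le\frac1{100}.
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor\log_2n\rfloor$ and $B=\sum_{l\le J}2^{l/2}b_l\ge1/6$. For $0\le l\le J$, define
\[
\alpha_l=\frac{2^{-l}+2^{(l-J)/4}}{20},\qquad
\kappa=\frac{\min\{1,B/\Lambda_n\}}{600},\qquad
\eta_l=\frac{\kappa2^{l/2}}{\sqrt n}\cdot\frac{r_l}{b_l+B\alpha_l2^{-l/2}}.
\]
Put $\eta=\sum_{l\le J}\eta_l$. We have $\sum_l\alpha_l\le1/2$, and $b^2/(b+t)\ge b-t$ for $b\ge0$, $t>0$. Thus (i) gives
\begin{equation}\label{sig}
\Delta\ge\frac\kappa{\sqrt n}\sum_{l\le J}\big(2^{l/2}b_l-B\alpha_l\big)\ge\frac{\kappa B}{2\sqrt n}\ge\frac\kappa{12\sqrt n}.
\end{equation}
The bound on $\Delta$ now follows from (iv) and $\Lambda_n(Q)\le\Lambda_n$. By (ii) and Lemma \ref{L0}, $|r_l|\le2\Lambda_n2^{-l/2}$. Hence
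\[
|\eta|\le\frac{40\kappa\Lambda_n}{B\sqrt n}\sum_{l\le J}2^{l/2}2^{(J-l)/4}\le\frac{40\cdot7}{600}<\frac12.
\]
From the definition of $\eta_l$, property (iii) and $\alpha_l\ge2^{-l}/20$, we get
\begin{equation}\label{four}
\|\eta_0+\dots+\eta_l\|_2\le\frac{2^{l/2}}{\sqrt n},\qquad
\sup_k|\hat\eta_l(k)|\le\frac{C\kappa4^lN^{-2^l/3}}{\sqrt n},
\end{equation}
with $C$ independent of $N$.

Let $R_l$ be the autocorrelation of $\eta_0+\dots+\eta_l$, with $R_{-1}=0$, so that $R_J=R$. Then $n|R_l|\le2^l$. Since $\hat R_l=|\hat\eta_0+\dots+\hat\eta_l|^2$, Parseval's identity and \eqref{four} give $n\|R_l-R_{l-1}\|_2\le C8^lN^{-2^l/3}$. Therefore
\[
\int|e^{nR}-1|\le\sum_{l\le J}e^{2^l}n\|R_l-R_{l-1}\|_1\le C\sum_{l\ge0}8^l\big(eN^{-1/3}\big)^{2^l}.
\]
Similarly, \eqref{sig} and \eqref{four} give
\[
\|K\|_2\le\sup_k|\hat\eta(k)|\le C\Delta\sum_{l\ge0}4^lN^{-2^l/3}.
\]
Both series tend to zero as $N\to\infty$. Choose $N$ large and apply Chebyshev's inequality to $K$.
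\end{proof}

Fix this $N$, and choose the constant in $\ell_n$ so that $\Delta\ge4\ell_n$.

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Define
\[
\sigma(t)=\min\{1,2t-1\}\,\psi(\log_2t)\quad(t\ge1/2),\qquad\sigma(t)=0\quad(t<1/2).
\]
Its Lipschitz constant is bounded by an absolute constant. For the networks \eqref{net}, monotonicity of $\phi$ gives
\begin{equation}\label{dom}
\phi(f_w(x))\le F(\log_2(w_1x))\ \text{ if }w_1x>0,\qquad\phi(f_w(x))=0\ \text{ if }w_1x\le0.
\end{equation}
Equality holds when $w_2=1$ and $w_1x\ge1$. In particular, writing $\{v\}$ for the fractional part, the weights $w(v)=(2^{\{v\}},1)$ satisfy
\begin{equation}\label{eq}
\phi(f_{w(v)}(2^u))=F(u+v)\qquad(u\ge0,\ v\in\R).
\end{equation}

Let $P_*$ be the law of $2^U$ when $U$ is uniform on $[0,1)$. Let $P_a^\pm$ be its law when $U$ has density $1\pm\eta(u+a)$. With $\bar F=\int F$, the mean of $F(U+v)$ is $\bar F$ under $P_*$ and $\bar F\pm K(v-a)$ under $P_a^\pm$. For either fixed sign, the likelihood ratios $\mathcal L_a=\prod_{i\le n}(1\pm\eta(U_i+a))$ satisfy
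\begin{equation}\label{chi}
\E_*\mathcal L_a\mathcal L_{a'}=(1+R(a-a'))^n\le e^{nR(a-a')}.
\end{equation}
By Lemma \ref{L5}, $\E_*(\int_0^1\mathcal L_a\,da-1)^2\le1/100$. Hence the mixture $\bar P^\pm=\int_0^1(P_a^\pm)^n\,da$ is within total variation distance $1/20$ of $P_*^n$.

Let $\mu$ be the point mass at zero, and put $v_0=1-2\phi(1/2)$. Then $V(\mu,\nu)=v_0+\sup_w\E\phi(f_w(X))$. By \eqref{dom} and \eqref{eq},
\[
V(\mu,P_*)=v_0+\bar F,\qquad V(\mu,P_a^+)\ge v_0+\bar F+\Delta.
\]
For any estimator, the event $G=\{\hat V\ge v_0+\bar F+\Delta/2\}$ satisfies $P_*^n(G)+\bar P^+(G^c)\ge19/20$. So under $P_*$ or under some $P_a^+$, the error is at least $\Delta/2$ with probability at least $2/5$.

Now take $\hat V=V(\hat\mu_m,\hat\nu_n)$. It is at least $v_0+n^{-1}\sum_iF(U_i+a)$ for every $a$. Chebyshev's inequality under each $P_a^+$ gives $\bar P^+(G^c)\le1/(n\Delta^2)$, which is at most $1/16$ when $\ell_n\ge n^{-1/2}$. Then $P_*^n(G)\ge4/5$. This proves the last assertion, with $\nu=P_*$.
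\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T1}]
Suppose the bound holds in every model. Then in every model $M=\sup_n\sqrt n|\err_{n,n}|/\gamma_n$ is finite almost surely.

If $\Lambda_n\ne O(\gamma_n)$, choose $n_i$ with $\Lambda_{n_i}\ge4^i\gamma_{n_i}$ and $Q_i$ with $\Lambda_{n_i}(Q_i)\ge\Lambda_{n_i}/2$. Apply Theorem \ref{T2}(b) to $Q=\sum_{i\ge1}2^{-i}Q_i$. Lemma \ref{L0} gives $\sqrt{n_i}\,\ell_{n_i}\ge c2^{i-2}\gamma_{n_i}\to\infty$. Thus $\Pr\{M\ge c2^{i-2}\}\ge4/5$ for all large $i$, a contradiction.

Next take any $Q$ and the fixed pair of Theorem \ref{T2}(b). Then $k\,\err_{k,k}\ge\sum_{i\le k}(F(U_i)-\bar F)$. Since $\gamma_n$ is nondecreasing,
\[
\max_{k\le n}k^{-1/2}\sum_{i\le k}(F(U_i)-\bar F)\le M\gamma_n.
\]
The summands are i.i.d., centered and bounded. Their variance is positive because $\int r_0=0$ and $\int r_0F>0$. For such variables, the left side divided by $\sqrt{2\log\log n}$ converges in probability to their standard deviation (Darling and Erd\H{o}s 1956). Hence $\sqrt{\log\log n}=O(\gamma_n)$.
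\end{proof}

\begin{remark}
These two lower bounds do not rely on clipping. In their models $f_w$ takes values in $[-1,1]$, and on $[-1,0]$ the proofs need only $-1\le\phi\le0$. They remain valid if $\phi$ is extended by $\phi(t)=t$ outside $[0,1]$.
\end{remark}

\subsection{Evaluation of $\Lambda_n$}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $J=\lfloor\log_2n\rfloor$. Constants here may depend on $\phi$. By \eqref{mod},
\[
\tfrac122^{J/2}\omega_{J+1}\le\Lambda_n\le1+\sum_{j\le J}2^{j/2}\omega_j.
\]
This proves (i), (ii) and the upper bound in (iii). In case (iii), \eqref{mod} also provides measures $Q_j$ with $2^{j/2}a_j(Q_j)\ge c$ for all large $j$. Lemma \ref{L0}, applied to $(J+1)^{-1}\sum_{j\le J}Q_j$, gives $\Lambda_n\ge c\sqrt J$. It remains to exhibit the two extremes.

\emph{A cusp.} Let $\phi(1/2)=1/2$ and
\[
\phi(\tfrac12+x)=\frac12+\frac{\operatorname{sgn}x}{2\sqrt{\log_2(1/|x|)}},\qquad0<|x|\le\tfrac12.
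\]
Let $h_j$ equal $\phi$ where $|x|\ge2^{-2^j}$ and be linear in between. Since $|\phi'(\frac12+x)|\le1/|x|$, we have $h_j\in\Lip_j$. The ratio $(\phi(\frac12+x)-\frac12)/x$ decreases in $|x|$, so $h_j$ lies between $1/2$ and $\phi$. Therefore, at every point,
\[
\sum_j2^j(\phi-h_j)^2\le\sum_{j:\,2^j<\log_2(1/|x|)}\frac{2^j}{4\log_2(1/|x|)}\le\frac12,
\]
the left side being zero at $x=0$. By Cauchy--Schwarz, $\Lambda_n\le1+\sqrt{J+1}$. Also $\omega_j\asymp2^{-j/2}$: the lower bound is immediate, and the upper bound follows from \eqref{mod} and $a_j(Q)\le2^{-j/2}$. So this $\phi$ belongs to case (iii) and has optimal rate $\sqrt{\log n/n}$.

\emph{A Cantor function.} Let $\epsilon_0=1$ and $\epsilon_i=2^{-4^i}$ for $i\ge1$. Put $T=\sum_{i\ge1}\xi_i(\epsilon_{i-1}-\epsilon_i)$, where the $\xi_i$ are independent and uniform on $\{0,1\}$. Let $Q$ be the law of $T$ and $\phi$ its distribution function.

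The first $i$ digits confine $T$ to one of $2^i$ intervals of length $\epsilon_i$, separated by gaps longer than $\epsilon_i$. Hence $\omega(\epsilon_i)=2^{-i}$, and $\phi$ belongs to case (iii). Given these digits, $\phi(T)$ is uniform on an interval of length $2^{-i}$, while $h(T)$ varies by at most $\sqrt{\epsilon_i}$ for $h\in\Lip_{2i-1}$. Thus
\[
a_{2i-1}(Q)\ge2^{-i}/\sqrt{12}-\sqrt{\epsilon_i}.
\]
It follows that $\Lambda_n(Q)\asymp\Lambda_n\asymp\log n$. Theorem \ref{T2}(b), applied to this one measure $Q$, gives the last claim.
\end{proof}

\section{Application to the existing errors}\label{other}

\subsection{Error for a general measuring function}

Hasan and Sang (2023) also consider the middle term of \eqref{red}, a uniform version of the error of Arora et al.\ (2017). They further consider the estimation error $d(\hat\theta;\mu,\nu)-V(\mu,\nu)$ of Ji, Zhou and Liang (2021), where $\hat\theta$ minimizes $d(\theta;\hat\mu_m,\hat\nu_n)$.

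\begin{corollary}\label{C2}
Theorem \ref{T1} remains true with the middle term of \eqref{red} in place of $|\err_{m,n}|$. The upper bounds of Theorems \ref{T1} and \ref{T2} hold for the estimation error. All these upper bounds persist, with constants depending on $\mu$ and $\nu$, if compact support is replaced by
\[
\E\log^{1+\epsilon}(2+\|X\|)+\E\log^{1+\epsilon}(2+\|Z\|)<\infty\qquad\text{for some }\epsilon>0.
\]
\end{corollary}

\begin{proof}
The first claim follows from the two inequalities in \eqref{red}. The estimation error is at most twice the middle term of \eqref{red}, which gives the second.

For the third, let $\Omega_0=\{\|x\|\le2\}$ and $\Omega_k=\{2^{2^{k-1}}<\|x\|\le2^{2^k}\}$ for $k\ge1$. By Markov's inequality, $\nu(\Omega_k)\le C2^{-k(1+\epsilon)}$. Condition on the number $n_k$ of observations in $\Omega_k$, and apply Lemma \ref{L2} on $\Omega_k$ with $H\le C2^k$. This gives
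\[
\E Y_n\le\sum_k\Big(\E|n_k-n\nu(\Omega_k)|+C2^{k/2}\Lambda_n\E\sqrt{n_k}\Big)\le C\sqrt n\,\Lambda_n\sum_k\sqrt{2^k\nu(\Omega_k)}.
\]
The series converges, and the same argument applies to $Y'_m$. The almost sure part of Lemma \ref{L2} uses only this bound on the mean and $0\le\phi\le1$.
\end{proof}

\begin{remark}
Hasan and Sang (2023) asked whether the inputs must be bounded. For measuring functions satisfying \eqref{norm}, a logarithmic moment is enough. Birrell (2024) treats unbounded inputs for other nonlinear GAN objectives, using classes that are Lipschitz in the parameter.
\end{remark}

\subsection{Error for a symmetric measuring function}

Call $\phi$ \emph{symmetric} if $\phi(1-t)=1-\phi(t)$. The clipped identity, the cusp and the Cantor function above are all symmetric. For such $\phi$, the objective is the neural network distance of the class $\{\phi\circ f_w\}$:
\[
d(\theta;\mu,\nu)=\sup_w\big[\E\phi(f_w(X))-\E\phi(f_w(g_\theta(Z)))\big]\ge0.
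\]
The proof of Theorem \ref{T2}(b) used constant noise. In the symmetric case both distributions can have densities, and we obtain the term in $m$ as well.

\begin{theorem}\label{T3}
Let $\phi$ be symmetric and satisfy \eqref{norm}. For any $Q$, the networks of Theorem \ref{T2}(b) satisfy, for all $m,n$,
\begin{align}
\inf_{\hat V}\sup_{\mu,\nu}\Pr\big\{|\hat V-V(\mu,\nu)|\ge\max(\ell_m,\ell_n)\big\}&\ge2/5,\label{val}\\
\inf_{\hat\theta}\sup_{\mu,\nu}\Pr\big\{d(\hat\theta;\mu,\nu)-V(\mu,\nu)\ge\max(\ell_m,\ell_n)\big\}&\ge4/5.\label{exc}
\end{align}
The infima are over all estimators based on the two samples. The suprema may be restricted to distributions on $[1,2]$ with densities between $1/3$ and $3$, and in \eqref{exc} to pairs with $V(\mu,\nu)=0$.
\end{theorem}

\begin{proof}
All the laws $P_*$ and $P_a^\pm$ satisfy the density bounds. Put $\chi(\theta)=\log_2\theta$ for $\theta>0$, and $\chi(\theta)=0$ otherwise. By \eqref{dom} and \eqref{eq}, for distributions on $[1,2]$ and all $v$,
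\begin{equation}\label{low}
d(\theta;\mu,\nu)\ge\E F(\log_2X+v)-\E F(\log_2Z+v+\chi(\theta)).
\end{equation}
The choice $\theta=1$ shows that $V(P_*,P_*)=0$. Taking $v=a$ in \eqref{low} gives $V(P_*,P_a^+)\ge\Delta$. Taking $v=a-\chi(\theta)$ gives $V(P_a^-,P_*)\ge\Delta$. Construct $\eta$ for sample size $n$ in the first case and for sample size $m$ in the second. The testing argument of Theorem \ref{T2}(b) then proves \eqref{val}.

For \eqref{exc}, let $(\mu,\nu)=(P_b^+,P_a^+)$. We first check that $V=0$. Write $Z=2^U$ and take $\theta=2^{\{b-a\}}$. Then $X=2^{\{U+b-a\}}$ has law $\nu$, and $\theta Z\in\{X,2X\}$. Since $0\le\sigma(t)\le\sigma(2t)$, we have $\phi(f_w(X))\le\phi(f_w(\theta Z))$ when $w_2\ge0$. Both sides vanish when $w_2<0$. Hence $d(\theta;\mu,\nu)=0$.

For arbitrary $\theta$, \eqref{low} gives
\[
d(\theta;\mu,\nu)\ge\rho(a-b+\chi(\theta)),\qquad\text{where }\ \rho(x)=\sup_v[K(v)-K(v+x)].
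\]
Symmetry gives $F(u+\frac12)=1-F(u)$, so $K(v+\frac12)=-K(v)$ and $\rho(x)=\sup_v|K(v)-K(v+x)|$. Consequently
\begin{equation}\label{tri}
\rho(x)+\rho(x')\ge\rho(x-x')\ge\Delta-K(x-x').
\end{equation}

Construct $\eta$ for sample size $n$, fix $b=0$, and let $G_a=\{\rho(a+\chi(\hat\theta))<\Delta/4\}$. By \eqref{tri}, the events $G_a$ and $G_{a'}$ are disjoint unless $K(a-a')>\Delta/2$. The law of the noise sample does not depend on $a$. Cauchy--Schwarz, \eqref{chi} and Lemma \ref{L5} therefore give
\[
\int_0^1\Pr\nolimits_a(G_a)\,da=\E_*\int_0^1\mathcal L_a\mathbf 1_{G_a}\,da\le\Big(\int_{\{K>\Delta/2\}}e^{nR}\Big)^{1/2}\le\sqrt{\frac2{100}}<\frac15.
\]
So for some $a$, the estimation error is at least $\Delta/4\ge\ell_n$ with probability at least $4/5$. To obtain $\ell_m$, construct $\eta$ for sample size $m$, fix $a=0$, and average over $b$ with the events $\{\rho(\chi(\hat\theta)-b)<\Delta/4\}$.
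\end{proof}

\begin{remark}
Choose $Q$ to nearly attain $\Lambda_{\min(m,n)}$. Then Theorems \ref{T2}(a) and \ref{T3} and Corollary \ref{C2} show that both errors have worst-case minimax order $\Lambda_m/\sqrt m+\Lambda_n/\sqrt n$. For Lipschitz $\phi$, this is the order $m^{-1/2}+n^{-1/2}$ found by Ji and Liang (2018) for the neural network distance. The proof of the term $\ell_n$ allows $\mu$ to be known, so it also covers the errors considered by Liang (2017) and Zhang et al.\ (2018).
\end{remark}

\begin{remark}
The bound \eqref{val} also holds for a nondecreasing activation arbitrarily close to ReLU. Let
\[
\tilde\sigma(t)=t+\epsilon\min\{t,1\}\psi(\log_2t)\quad(t>0),\qquad\tilde\sigma(t)=0\quad(t\le0).
\]
Its difference from ReLU is bounded by $\epsilon$ and is $C\epsilon$-Lipschitz, so $\tilde\sigma$ is nondecreasing for small $\epsilon$. We have $2\tilde\sigma(t)-\tilde\sigma(2t)=\epsilon\sigma(t)$. Hence the class with two hidden units, activation $\tilde\sigma$, $\|W_1\|\le5$ and $\|W_2\|\le3/\epsilon$ contains the discriminators in \eqref{net}. Enlarging the class keeps $V(P_*,P_*)=0$ and can only increase $V$ under the alternatives, so the proof is unchanged.
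\end{remark}

\section{Conclusion}\label{conc}

For each measuring function satisfying \eqref{norm}, the best almost sure error rate over GAN models with Lipschitz activations is $(\Lambda_n+\sqrt{\log\log n})/\sqrt n$. The rate $\sqrt{\log n/n}$ can be improved for the usual Lipschitz measuring functions. It is optimal for a logarithmic cusp, and it fails for a Cantor function whose modulus of continuity has the same order.

Three questions remain open. For nonsymmetric $\phi$, we have not determined the separate dependence on $m$ when $m$ is much smaller than $n$, or the minimax rate for training the generator. Our constants are not claimed to be sharp in width and depth. Finally, the unbounded choice $\phi(x)=\log x$ lies outside \eqref{norm} and needs a separate analysis.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
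\item Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets (GANs). arXiv:1703.00573.
\item Banholzer, D., Fliege, J. and Werner, R. (2022). On rates of convergence for sample average approximations in the almost sure sense and in mean. \emph{Math. Program.} 191, 307--345.
\item Birrell, J. (2024). Statistical error bounds for GANs with nonlinear objective functionals. arXiv:2406.16834.
\item Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.
\item Dudley, R. M. (1974). Metric entropy and the central limit theorem in $C(S)$. \emph{Ann. Inst. Fourier} 24(2), 49--60.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.
\item Goodfellow, I. et al. (2014). Generative adversarial nets. \emph{Advances in Neural Information Processing Systems} 27.
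\item Hahn, M. G. (1977). A note on the central limit theorem for square-integrable processes. \emph{Proc. Amer. Math. Soc.} 64, 331--334.
\item Hasan, M. and Sang, H. (2023). Error analysis of generative adversarial network. arXiv:2310.15387.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.} 19, 216--231.
\item Ji, K. and Liang, Y. (2018). Minimax estimation of neural net distance. arXiv:1811.01054.
\item Ji, K., Zhou, Y. and Liang, Y. (2021). Understanding estimation and generalization error of generative adversarial networks. \emph{IEEE Trans. Inform. Theory} 67, 3114--3129.
\item Liang, T. (2017). How well can generative adversarial networks learn densities: a nonparametric view. arXiv:1712.08244.
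\item Marcus, M. B. and Pisier, G. (1981). \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Nguyen, H. D., Westerhout, J. and Guo, X. (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.
\item Sontag, E. D. (1992). Feedforward nets for interpolation and classification. \emph{J. Comput. System Sci.} 45, 20--48.
\item Talagrand, M. (2005). \emph{The Generic Chaining}. Springer.
\item Zhang, P., Liu, Q., Zhou, D., Xu, T. and He, X. (2018). On the discrimination-generalization tradeoff in GANs. arXiv:1711.02771.
\end{list}

\end{document}
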